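\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{Zero-Error Perfect One-sided Secrecy over Common-Output Two-way Wiretap Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far the guarantee of one-sided secrecy can be strengthened on a finite two-way wiretap channel whose users and eavesdropper all observe the same output. The users have feedback and private randomness, but no shared key.
Firstly, every rate pair achievable under weak secrecy is shown to be achievable with vanishing error and exactly zero leakage.
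Secondly, and mainly, we determine when the error can be made zero as well. The zero-error perfect secrecy capacity is positive if and only if four single-letter conditions hold on the zero pattern of the channel. If one of them fails, as on the binary multiplying and adder channels, then every zero-error code of fixed length has a possible output sequence that discloses the whole confidential message. The criterion is NP-complete to test, and it shows that two channels of zero capacity can have positive capacity together.
Furthermore, the zero-error region is found exactly for a family of modular adders that joins the XOR channel to the adder channel. Finally, we give a channel on which feedback attains one bit per use with zero error and zero leakage, while no code without feedback conveys anything with zero leakage.
\end{abstract}

\begin{IEEEkeywords}
two-way wiretap channel, one-sided secrecy, feedback, perfect secrecy, zero-error capacity, superactivation
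\end{IEEEkeywords}

\section{Introduction}

\subsection{Perfect secrecy and zero error in the wiretap channel}
The one-time pad never errs and leaks nothing, but it needs a shared key \cite{Shannon49}. Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} removed the key and accepted a vanishing error probability and a vanishing leakage rate. Maurer and Wolf \cite{MW} later made the total leakage vanish at no cost in rate, and Ahlswede and Cai \cite{AC} used secure feedback to produce a key for later blocks.

Exact guarantees are less well understood. Without secrecy, Shannon \cite{Shannon56} found the zero-error capacity of a channel with feedback. It is positive exactly when two inputs have disjoint sets of possible outputs. Fischer and Wright \cite{FW} studied zero-error perfect key exchange from a random deal of cards. Wiese \emph{et al.} \cite{Wiese} studied one-way zero-error wiretap codes in which each observation of the eavesdropper fits at least two messages, and showed that such codes can exist at length two but not at length one. Vatedka, Kashyap and Thangaraj \cite{VKT} obtained perfect secrecy against a relay that sees the sum of two integers. They also proved that, without feedback, finitely supported inputs do not suffice.

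\subsection{Two-way wiretap channel}
Tekin and Yener \cite{TY} added an eavesdropper to Shannon's two-way channel \cite{Shannon61}, and feedback was exploited in \cite{HY,EKYE,PB}. Qi, Chen, Vinck and Tang \cite{QCVT} considered \emph{one-sided} secrecy, in which only the message of user 1 is confidential, and bounded the leakage rate over all blocks of a multi-block code. Chen and Hayashi \cite{CH,HC} recently gave one-sided inner bounds under strong secrecy, and \cite{HC} separates adaptive from non-adaptive codes on a family of binary channels. These coding theorems make the error and the leakage small, but not zero.

The examples of \cite{QCVT} are the binary multiplying channel (BMC), the XOR channel and the adder channel, each with one output common to all three terminals. All three have positive secrecy rates. The XOR channel has a much stronger property, since a uniform input of user 2 acts as a one-time pad. Its error and its leakage are exactly zero through any number of transmissions. It is natural to ask which other channels can be given this guarantee by means of feedback. To our knowledge, no criterion was known.

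\subsection{Contributions of This Paper and Organization}
We answer the question for every finite common-output channel, noisy or deterministic, when both users may randomize privately and adapt to the past outputs.
\begin{itemize}
\item Zero leakage alone costs no rate anywhere in the capacity region (Theorem~\ref{Thm_free}). On these channels, this strengthens the secrecy guarantees of \cite{QCVT,CH,HC}. Without feedback, zero leakage forces zero rate on the BMC and on the adder channel.
\item Zero leakage together with zero error is possible at a positive rate exactly under four single-letter conditions (Theorem~\ref{Thm_main}). This is the main result. The converse covers all adaptive codes of all lengths, and no condition is redundant.
\item For deterministic channels on which each user can recover the other's input, we give inner and outer bounds on the zero-error rates (Theorem~\ref{Thm_inv}). They meet for modular adders.
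\end{itemize}
We do not determine the value of the zero-error capacity of a general channel, and the rate of our general construction may be very small.

Section~\ref{Sec_Model} sets up the model, and Section~\ref{Sec_Main} states the results. Section~\ref{Sec_Ex} applies them to the channels of \cite{QCVT} and to several others. The longer proofs are in the appendices.

\section{System Model}\label{Sec_Model}
User 1 sends $x\in\cX$ and user 2 sends $y\in\cY$. A memoryless channel $W(z|x,y)$ delivers the same output $z\in\cZ$ to both users and to the eavesdropper. This is the case $Y_1=Y_2=Z$ of \cite{QCVT}, with the inputs renamed. All alphabets are finite, and logarithms are to base 2.

An $(N_1,N_2,n)$ code consists of the following.
\begin{itemize}
\item Independent messages $M_1$ and $M_2$, uniform on sets of sizes $N_1,N_2\ge1$.
\item Stochastic encoders $e_{1i}$ and $e_{2i}$, which induce the law
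\begin{equation}\label{Eq_law}
P(m_1,m_2,x^n,y^n,z^n)=\frac{1}{N_1N_2}\prod_{i=1}^n e_{1i}(x_i|m_1,x^{i-1},z^{i-1})\,e_{2i}(y_i|m_2,y^{i-1},z^{i-1})\,W(z_i|x_i,y_i).
\end{equation}
\item Decoders $\hat M_2(M_1,X^n,Z^n)$ at user 1 and $\hat M_1(M_2,Y^n,Z^n)$ at user 2.
\end{itemize}
The error probability is $P_e=\Pr\{(\hat M_1,\hat M_2)\ne(M_1,M_2)\}$. A code is \emph{without feedback} if its encoders ignore the outputs. An event is \emph{possible} if it has positive probability.

\begin{Remark}
For a code made of several blocks, $M_1$ comprises all confidential messages and $Z^n$ all outputs. Secrecy is therefore measured through all transmissions, as in \cite{QCVT}, whose codes are a special case of \eqref{Eq_law}. Codes described with private seeds also have the form \eqref{Eq_law}. Given a user's message, its inputs and the outputs, its seed is independent of the other message, so the decoder loses nothing by ignoring the seed.
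\end{Remark}

\begin{Definition}
Consider sequences of codes with $n\to\infty$ and $\liminf\frac1n\log N_i\ge R_i$ for $i=1,2$. The regions $\cC_w$, $\cC_p$ and $\cC_0$ are the closures of the sets of non-negative pairs $(R_1,R_2)$ attained under the requirements
\begin{align*}
\cC_w:&\quad P_e\to0,\quad \tfrac1nI(M_1;Z^n)\to0;\\
\cC_p:&\quad P_e\to0,\quad I(M_1;Z^n)=0;\\
\cC_0:&\quad P_e=0,\quad\ I(M_1;Z^n)=0.
\end{align*}
The largest values of $R_1$ in these regions are $C_w$, $C_p$ and $C_0$.
\end{Definition}

The following notations are used throughout.
\begin{itemize}
\item $S(x,y)=\{z:W(z|x,y)>0\}$. If an argument is a set, we take the union over its elements.
\item For $A\subseteq\cX$, $B\subseteq\cY$ and $z\in\cZ$, let $G_z(A,B)=\{(x,y)\in A\times B:z\in S(x,y)\}$. The nonempty sets $G_z(A,B)$ are the \emph{classes} of $A\times B$.
\item Let $G$ be a nonempty set of pairs. Its \emph{rows} and \emph{columns} are the first and second entries that occur in it. A row $u$ and a column $v$ are \emph{adjacent} if $(u,v)\in G$. A row is \emph{full} if it is adjacent to every column of $G$, and likewise for a column. $G$ is a \emph{rectangle} if all its rows are full.
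\end{itemize}

\section{Main Result}\label{Sec_Main}

\subsection{Perfect secrecy with vanishing error}
Feedback tells user 1 exactly what the eavesdropper has seen. User 1 can then make a key exactly uniform from the eavesdropper's point of view, by the following form of the interval method (cf.\ \cite{HH}).

\begin{Lemma}\label{Lem_int}
Let $L$ have a finitely supported distribution $p$, and let $N\ge1$ be an integer. Partition $[0,1)$ into intervals $J_l=[\alpha_l,\alpha_l+p(l))$. Draw $\Theta$ uniformly from $J_L$, and put $K=\lfloor N\Theta\rfloor$ and $g_p(l)=\lfloor N\alpha_l\rfloor$. Then
\begin{enumerate}
\item[(a)] $K$ is uniform on $\{0,\dots,N-1\}$;
\item[(b)] $\Pr\{K\ne g_p(L)\}\le\Pr\{p(L)>\lambda\}+N\lambda$ for every $\lambda>0$;
\item[(c)] if $\max_lp(l)\le1/N$, then $K-g_p(L)\in\{0,1\}$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
$\Theta$ is uniform on $[0,1)$, which gives (a). If $K\ne g_p(L)$, then $J_L$ contains a multiple of $1/N$. At most $N$ intervals do so, which gives (b). Part (c) follows from $0\le N\Theta-N\alpha_L<1$.
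\end{IEEEproof}

\begin{Theorem}\label{Thm_free}
For every finite common-output channel, $\cC_p=\cC_w$.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{App_free}.
\end{IEEEproof}

The scheme passes a key from each block to the next, as in \cite{AC,QCVT}. Lemma~\ref{Lem_int} turns every imperfection of the key into a decoding error, so that no leakage remains.

\subsection{Perfect secrecy with zero error}
The decoding error cannot always be removed. Consider the following conditions.
\begin{enumerate}
\item[(C1)] There are $x,x'\in\cX$ and $y\in\cY$ with $S(x,y)\cap S(x',y)=\emptyset$.
\item[(C2)] There are nonempty $A\subseteq\cX$ and $B\subseteq\cY$ such that no class of $A\times B$ is a rectangle.
\item[(C3)] There are $x_0\in\cX$ and a nonempty $B_0\subseteq\cY$ with
\[S(x_0,B_0)\subseteq\bigcup_{y\in B_0}\big(S(\cX,y)\setminus S(x_0,y)\big).\]
\item[(C4)] There are $y_0\in\cY$ and a nonempty $A_0\subseteq\cX$ with
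\[S(A_0,y_0)\subseteq\bigcup_{x\in A_0}\big(S(x,\cY)\setminus S(x,y_0)\big).\]
\end{enumerate}
Condition (C1) is Shannon's condition for sending a public bit without error. Under (C2), independent inputs become dependent whichever output is observed. Under (C3), when user 2 sends from $B_0$, the input $x_0$ always lets user 1 rule out a letter of $B_0$ that the output alone does not rule out. Condition (C4) says the same of user 2.

\begin{Theorem}\label{Thm_main}
For every finite common-output channel, the following are equivalent.
\begin{enumerate}
\item[(i)] $C_0>0$.
\item[(ii)] Some code with $P_e=0$ leaves at least two values of $M_1$ possible after every possible output sequence.
\item[(iii)] Conditions (C1)--(C4) hold.
\item[(iv)] For some $n_0$, there is a $(2,1,n_0)$ code with $P_e=0$ and $I(M_1;Z^{n_0})=0$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Independent repetition gives (iv)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate. Appendix~\ref{App_ach} proves (iii)$\Rightarrow$(iv), and Appendix~\ref{App_conv} proves (ii)$\Rightarrow$(iii).
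\end{IEEEproof}

Statement (ii) is the secrecy notion of \cite{Wiese}. Thus a channel either supports perfect secrecy with zero error, or every zero-error code sometimes discloses all of $M_1$. The main steps of the proof are as follows.
\begin{itemize}
\item We track the pairs of private data of the two users that are possible given the outputs. If (C2), (C3) or (C4) fails, some output sequence preserves a full row or a full column forever. Zero-error decoding then reveals the message.
\item If these three conditions hold, six channel uses remove all full rows and columns with certainty.
\item From many such runs and one public announcement, user 2 obtains a list of bounded size that contains the data of user 1. The eavesdropper is left with arbitrarily many candidates.
\item One further channel use and one announcement lower the bound on the list size by one. Only user 1 makes announcements, so no zero-error link from user 2 to user 1 is needed.
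\item Lists of size one give a common secret, which carries a bit with perfect secrecy.
\end{itemize}

\begin{Remark}\label{Rem_check}
Two facts follow directly from the conditions. Firstly, a condition that holds after the input alphabets are restricted holds for the original channel. Secondly, if no class of some nonempty $A\times B$ has a full row or a full column, then (C2)--(C4) hold with $A_0=A$, $B_0=B$ and any $x_0\in A$, $y_0\in B$.
\end{Remark}

\begin{Corollary}\label{Cor_NP}
Given the transition matrix of a common-output channel, it is NP-complete to decide whether $C_0>0$, even for deterministic channels.
\end{Corollary}
\begin{IEEEproof}
See Appendix~\ref{App_NP}.
\end{IEEEproof}

\subsection{Inner and outer bounds for invertible channels}
Call a channel \emph{invertible} if $z=f(x,y)$ for a function $f$ that is injective in each argument when the other is fixed. For nonempty $A\subseteq\cX$ and $B\subseteq\cY$, and for a distribution $w$ on such pairs $(A,B)$, define
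\[
\mu(A,B)=\min_{z\in S(A,B)}|G_z(A,B)|,\qquad \nu_w(z)=\sum_{A,B}w(A,B)\,|G_z(A,B)|.
\]

\begin{Theorem}\label{Thm_inv}
For an invertible channel, $(\log\mu(A,B),\log|B|)\in\cC_0$ for all nonempty $A$ and $B$, and
\begin{equation}\label{Eq_outer}
C_0\le\log\ \sup_w\ \min_{z:\,\nu_w(z)>0}\nu_w(z).
\end{equation}
Moreover, $C_0\ge1$ if some $\mu(A,B)\ge2$, and $C_0=0$ otherwise.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{App_inv}.
\end{IEEEproof}

\section{Examples}\label{Sec_Ex}
Table~\ref{Tab} summarizes four of the examples. For independent inputs $X$ and $Y$, we use the known bound \cite{CK,QCVT}
\begin{equation}\label{Eq_known}
C_w\ge I(X;Z|Y)-I(X;Z).
\end{equation}

\begin{table}[htbp]
\centering
\caption{Largest confidential rate with zero leakage, in bits per channel use}\label{Tab}
\begin{tabular}{lccc}
\toprule
Channel & No feedback, $P_e\to0$ & Feedback, $P_e\to0$ & Feedback, $P_e=0$\\
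\midrule
BMC & $0$ & $\ge0.234$ & $0$\\
XOR & $1$ & $1$ & $1$\\
Adder & $0$ & $\ge0.5$ & $0$\\
Section~\ref{Sec_group} & $0$ & $\ge1$ & $\ge1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Binary multiplying channel}
Let $Z=XY$ with $X,Y\in\{0,1\}$. If $A\times B$ contains $(1,1)$, the class of the output 1 is a single pair. Otherwise the only class is $A\times B$. Hence (C2) fails and $C_0=0$. On the other hand, Theorem~\ref{Thm_free} and \eqref{Eq_known} with $\mathrm{Bern}(0.7)$ inputs give $C_p\ge1.4h(0.7)-h(0.49)>0.234$, where $h$ is the binary entropy.

Feedback is essential for this rate. For a code without feedback and any $T\subseteq\{1,\dots,n\}$,
\[
\Pr\{Z_T=\mathbf 1|m_1\}=\Pr\{X_T=\mathbf 1|m_1\}\Pr\{Y_T=\mathbf 1\}.
\]
Suppose that the leakage is zero, and let $T_0$ be the set of ones of a possible $y^n$. Then $\Pr\{X_T=\mathbf 1|m_1\}$ does not depend on $m_1$ for any $T\subseteq T_0$. By inclusion--exclusion, neither does the law of $X_{T_0}$. User 2 sees only $X_{T_0}$ when it sends $y^n$, so it learns nothing about $M_1$.

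\subsection{Binary XOR channel and its noisy relatives}
Let $W_\epsilon$ act as the BMC, except that the input pair $(0,0)$ produces the output 1 with probability $\epsilon$. Then $W_0$ is the BMC, and $W_1$ is the XOR channel with its outputs exchanged.

\begin{Corollary}
Up to relabeling of inputs and outputs, the common-output channels with binary inputs, binary output and $C_0>0$ are exactly the channels $W_\epsilon$ with $0<\epsilon\le1$.
\end{Corollary}
\begin{IEEEproof}
For $\epsilon>0$, the conditions hold with $y=x_0=y_0=1$ and with all sets equal to $\{0,1\}$. Conversely, a set with one row or one column is a rectangle, so (C2) requires $A=B=\{0,1\}$. There are then two classes, which cover all four pairs, and each is a diagonal or has three pairs. If both have three pairs, the two missing pairs differ in their row or in their column. Then every row, or every column, lies entirely in some class, and (C3) or (C4) fails. So one class is a diagonal. The other contains the opposite diagonal and at most one more pair, which gives $W_\epsilon$.
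\end{IEEEproof}
An arbitrarily small amount of noise therefore makes zero-error secrecy possible on the BMC.

\subsection{Adder channel}
Let $\cX=\cY=\{0,\dots,q-1\}$ and $Z=X+Y\bmod m$. For $q=2$, the moduli $m=2$ and $m=3$ give the XOR channel and the adder channel of \cite{QCVT}.

\begin{Corollary}
For $2\le q\le m\le2q-1$,
\[\cC_0=\{(R_1,R_2):0\le R_1\le\log(2q-m),\ 0\le R_2\le\log q\}.\]
\end{Corollary}
\begin{IEEEproof}
A residue $z\le2q-2-m$ arises from the integer sums $z$ and $z+m$, so its class has $(z+1)+(2q-1-z-m)=2q-m$ pairs. Every other residue has $\min\{z+1,2q-1-z\}\ge2q-m$ pairs. Theorem~\ref{Thm_inv} with $A=\cX$ and $B=\cY$ gives achievability.

For the converse, fix $w$. If $\nu_w(z)>0$ for some $z\le2q-2-m$, then this $z$ has $\nu_w(z)\le2q-m$. Otherwise all integer sums in the sets $A\times B$ of positive weight are less than $m$. Let $z$ be the smallest of these sums. Within each such $A\times B$, only $(\min A,\min B)$ can attain it, so $0<\nu_w(z)\le1$. Now apply \eqref{Eq_outer}. The bound on $R_2$ is the usual cut-set bound, since $H(Z_i|X_i)\le\log q$.
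\end{IEEEproof}
In particular, the adder channel has $C_0=0$, while Theorem~\ref{Thm_free} and \eqref{Eq_known} give $C_p\ge1/2$.

\subsection{Multiplication in a torsion-free group}\label{Sec_group}
Let $\cX$ and $\cY$ be finite subsets of a group $\Gamma$, and let $Z=XY$. This channel is invertible. For a code without feedback, regard the law $p_{m}$ of $X^n$ given $M_1=m$ and the law $\pi$ of $Y^n$ as elements of the group ring $\mathbb R[\Gamma^n]$. Zero leakage means that
\[(p_m-p_{m'})\,\pi=0\quad\text{for all }m,m'.\]
If the ring has no zero divisors, then $p_m=p_{m'}$, and user 2 learns nothing about $M_1$. For $\Gamma=\mathbb Z$ this is essentially the argument of \cite[Prop.~4]{VKT}, and it covers the adder channel.

With feedback, Theorem~\ref{Thm_inv} asks only for sets in which no product is represented uniquely. The following two results show that this requirement is strictly weaker.
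\begin{itemize}
\item The group $\Gamma=\langle s,t\mid s^{-1}t^2s=t^{-2},\ t^{-1}s^2t=s^{-2}\rangle$ is torsion-free and polycyclic. It has a 14-element subset $P$ such that every element of $PP$ has at least two representations $xy$ with $x,y\in P$ (Promislow \cite{Promislow}).
\item The group ring of a torsion-free polycyclic-by-finite group over a field of characteristic zero has no zero divisors (Farkas and Snider \cite{FS}).
\end{itemize}
Applying the second result to each $\Gamma^n$, we obtain the following.

\begin{Corollary}
For $\cX=\cY=P$ and $Z=XY$, we have $(1,\log14)\in\cC_0$. In contrast, every code without feedback that has zero leakage satisfies $I(M_1;M_2,Y^n,Z^n)=0$.
\end{Corollary}

\subsection{Comparison channels and superactivation}
Write a deterministic channel as the matrix of its outputs, with rows indexed by $x$, and let
\[D=\begin{pmatrix}0&0&1\\0&1&1\end{pmatrix}.\]

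\begin{Corollary}
The channel $D$ and its transpose $D^{\mathsf T}$ both have $C_0=0$, but used in parallel they have $C_0>0$. A deterministic common-output channel with binary output has $C_0>0$ if and only if it contains the XOR channel, up to relabeling, or it has at least three distinct rows and at least three distinct columns.
\end{Corollary}
\begin{IEEEproof}
$D$ satisfies (C1), (C2) and (C4), with all sets equal to the whole alphabets and with $y=y_0$ the middle column. To test (C3), let $x_0$ be the first row. No column contains a 0 unless its first entry is 0. So $S(x_0,B_0)$ must not contain 0, and $B_0$ is the last column alone. But then the union in (C3) is empty. The second row is symmetric, so (C3) fails. Likewise $D^{\mathsf T}$ fails only (C4). By Remark~\ref{Rem_check}, any channel containing both $D$ and $D^{\mathsf T}$ has $C_0>0$. This applies to their parallel use.

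A channel containing the XOR channel clearly has $C_0>0$. In any other binary matrix, the rows are totally ordered entrywise, and so are the columns. Three distinct columns then contain $D$, and three distinct rows contain $D^{\mathsf T}$. If there are at most two distinct rows or at most two distinct columns, deleting duplicates leaves a submatrix of $D$ or of $D^{\mathsf T}$.
\end{IEEEproof}
For instance, the channel that publishes only whether $X\ge Y$, for $X,Y\in\{1,\dots,q\}$, has $C_0>0$ exactly when $q\ge3$.

\begin{Remark}
No condition follows from the other three. The channels $D$ and $D^{\mathsf T}$ fail only (C3) and only (C4), respectively. The channel that adds $X$, $Y$ and a uniform $\{0,1\}$-valued noise in $\mathbb Z_3$ fails only (C1), by Remark~\ref{Rem_check}. Finally,
\[\begin{pmatrix}1&2&4\\2&3&1\\5&1&6\end{pmatrix}\]
satisfies (C1). It satisfies (C3) and (C4) with $x_0,y_0$ the first inputs and $A_0,B_0$ the first two inputs. It fails (C2), because each $2\times2$ submatrix contains one of the unrepeated outputs $3,4,5,6$.
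\end{Remark}

\appendices

\section{Proof of Theorem \ref{Thm_free}}\label{App_free}
Only $\cC_w\subseteq\cC_p$ needs proof. Take $(N_1,N_2,n)$ codes that attain $(R_1,R_2)$ with error $\epsilon_n\to0$ and leakage $n\tau_n$, where $\tau_n\to0$. We call them inner codes, and write $L\in\{0,\dots,N_1-1\}$ for the inner message of user 1. If $R_1=0$, it suffices to treat $L$ as a dummy message. Otherwise fix $0<\gamma<R_1/2$ and put $N=\lfloor N_12^{-2n\gamma}\rfloor$.

\subsection{Encoding}
The inner code is run in $b$ blocks with fresh randomness, and user 2 sends a fresh message in each block. Let $\bZ(j)$ be the output of block $j$, and let $\bZ^j=(\bZ(1),\dots,\bZ(j))$. User 1 sends confidential messages $M_1(2),\dots,M_1(b)\in\mathbb Z_N$ as follows.
\begin{enumerate}
\item In block 1, the inner message $L(1)$ is uniform.
\item After block $j$, let $p_j$ be the conditional law of $L$ in the inner code given the output $\bZ(j)$. User 1 applies Lemma~\ref{Lem_int} to $L(j)$ and $p_j$, and obtains a key $K(j)$.
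\item In block $j\ge2$, user 1 computes $E(j)=M_1(j)+K(j-1)\bmod N$. It draws $\Theta'$ uniformly from $[E(j)/N,(E(j)+1)/N)$ and uses the inner message $L(j)=\lfloor N_1\Theta'\rfloor$.
\end{enumerate}

\subsection{Decoding}
Let $p_0$ be the uniform law on the inner messages. Both users apply the inner decoders, and user 2 outputs
\begin{equation}\label{Eq_dec}
\hat M_1(j)=g_{p_0}(\hat L(j))-g_{p_{j-1}}(\hat L(j-1))\bmod N.
\end{equation}
No encoder uses these estimates.

\subsection{Information Leakage}
Fix the values of all confidential messages. We show by induction that $L(j)$ is uniform and independent of $\bZ^{j-1}$. This is clear for $j=1$. If it holds for $j$, then $(L(j),\bZ(j))$ has the law of the inner code and is independent of $\bZ^{j-1}$. So $L(j)$ has law $p_j$ given $\bZ^j$. By Lemma~\ref{Lem_int}(a), $K(j)$ is uniform and independent of $\bZ^j$. The same then holds for $E(j+1)$, for $\Theta'$ and for $L(j+1)$.

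It follows that $\bZ(1),\dots,\bZ(b)$ are independent, each with the output law of the inner code, whatever the confidential messages are. Hence
\[I(M_1(2),\dots,M_1(b);\bZ^b)=0.\]

\subsection{Reliability}
For the inner code, let $\imath=\log(N_1P(L|Z^n))$, whose mean is $n\tau_n$. Its negative part has mean at most $\max_{0\le r\le1}(-r\log r)<1$. Markov's inequality, applied to the positive part, gives $\Pr\{\imath>n\gamma\}\le(n\tau_n+1)/(n\gamma)$. Apply Lemma~\ref{Lem_int}(b) with $\lambda=2^{n\gamma}/N_1$ and average over the output. This gives
\[\Pr\{K(j)\ne g_{p_j}(L(j))\}\le\frac{n\tau_n+1}{n\gamma}+2^{-n\gamma}.\]
The pair $(L(j),E(j))=(\lfloor N_1\Theta'\rfloor,\lfloor N\Theta'\rfloor)$ has the law of $(L,K)$ in Lemma~\ref{Lem_int} with $p=p_0$. Taking $\lambda=1/N_1$ gives $\Pr\{E(j)\ne g_{p_0}(L(j))\}\le2^{-2n\gamma}$. Therefore
\[P_e\le b\Big(\epsilon_n+\frac{n\tau_n+1}{n\gamma}+2^{-n\gamma}+2^{-2n\gamma}\Big),\]
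which vanishes as $n\to\infty$ for fixed $b$ and $\gamma$.

\subsection{Rate Analysis}
The scheme attains $\big(\frac{b-1}{b}(R_1-2\gamma),R_2\big)$. Letting $b\to\infty$ and $\gamma\to0$ completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem \ref{Thm_main}: Achievability}\label{App_ach}
Assume (C1)--(C4), and fix $A,B,x_0,B_0,y_0,A_0$ as in those conditions.

\subsection{States}
A \emph{procedure} is an adaptive protocol of bounded length, after which user 1 holds a label $u$ and user 2 holds a label $v$, both from finite sets. For each possible output sequence, the \emph{state} is the set of pairs $(u,v)$ that are possible given that sequence. Both users know the state, and a procedure has finitely many states. We say that the users can \emph{force} a property if all states of some procedure have it. Padding with fixed inputs gives a procedure a fixed length without changing its states.

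The \emph{list} of a column is the set of rows adjacent to it. A row $u$ is \emph{identifiable} if some column has the list $\{u\}$. We use three operations, each with fresh private randomness.
\begin{itemize}
\item \emph{Channel use.} In state $G$, user 1 draws its input with support $A(u)$, and user 2 with support $B(v)$. After the output $z$, the state with the inputs appended is
\begin{equation}\label{Eq_update}
\{((u,x),(v,y)):(u,v)\in G,\ x\in A(u),\ y\in B(v),\ z\in S(x,y)\}.
\end{equation}
A user may drop its input from its label, which projects this set.
\item \emph{Product.} Independent procedures with states $G$ and $G'$ give the state $G\otimes G'$, in which $(u,u')$ and $(v,v')$ are adjacent if and only if $(u,v)\in G$ and $(u',v')\in G'$. A row or column of $G\otimes G'$ is full if and only if both its entries are full.
\item \emph{Announcement.} Let a family of sets cover the rows of $G$. User 1 chooses uniformly a member $U$ that contains its row, and sends the name of $U$ bit by bit using (C1). The new outputs determine $U$, and given $U$ they are independent of the past. So the new state is $\{(u,v)\in G:u\in U\}$.
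\end{itemize}

\subsection{Removing Full Rows and Columns}
\begin{Lemma}\label{Lem_full}
The users can force a state with no full row and no full column.
\end{Lemma}
\begin{IEEEproof}
Use the channel twice with independent uniform inputs on $A$ and $B$. The state is $H=G_1\otimes G_2$, where $G_1$ and $G_2$ are classes of $A\times B$. By (C2), each $G_i$ has a row $r_i$ that is not full. Let $F$ be the set of full rows of $H$, which may be empty. Call a column of $H$ \emph{good} if it is adjacent to a row outside $F$. Good columns exist, since $(r_1,r_2)\notin F$.

Every row $u=(u_1,u_2)\notin F$ is non-adjacent to some good column. To see this, suppose by symmetry that $u_1$ is not full. Choose $(u_1',v_1)\in G_1$ with $(u_1,v_1)\notin G_1$, and choose $v_2$ adjacent to $r_2$. Then $(v_1,v_2)$ is adjacent to $(u_1',r_2)\notin F$, but not to $u$.

In a third channel use, user 1 sends $x_0$ if $u\in F$, and a uniform letter of $\cX$ otherwise. User 2 sends a uniform letter $y\in B_0$. The new labels are $u$ and $(v,y)$. Let $z$ be the output. By \eqref{Eq_update}, $(v,y)$ is a column of the new state whenever $v$ is good, $y\in B_0$ and $z\in S(\cX,y)$. Let $u$ be any row of the new state.
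\begin{itemize}
\item If $u\notin F$, take a good $v$ that is not adjacent to $u$ in $H$. Take any $y\in B_0$ with $z\in S(\cX,y)$, which exists because $z$ occurred.
\item If $u\in F$, then $z\in S(x_0,B_0)$. By (C3), there is $y\in B_0$ with $z\in S(\cX,y)\setminus S(x_0,y)$. Take this $y$ and any good $v$.
\end{itemize}
In both cases $(v,y)$ is a column that is not adjacent to $u$. So the new state has no full row.

With the users exchanged, (C2) and (C4) force a state with no full column. The product of the two states has neither a full row nor a full column.
\end{IEEEproof}

\subsection{Bounding the Lists}
Let $\mathsf P(d)$ be the statement that, for every $k\ge1$, the users can force a state that has at least $k$ identifiable rows and no list of more than $d$ rows.

\begin{Lemma}\label{Lem_bound}
$\mathsf P(d)$ holds for some $d$.
\end{Lemma}
\begin{IEEEproof}
Let $d$ be the largest number of rows in a state of the procedure of Lemma~\ref{Lem_full}, and fix $k$. Repeat that procedure so many times that some state $G$ must occur at least $d^{k+d}$ times. Let $R$ be the set of rows of $G$ and $r=|R|$. Then $2\le r\le d$, because $G$ has no full column. Write $G[a]$ for the set of columns adjacent to $a\in R$.

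The users keep the first $r^{k+r}$ copies of $G$ and index them by the maps $\phi:\{1,\dots,k+r\}\to R$. In their product, define distinct rows $c_1,\dots,c_{k+r}$ by $c_j(\phi)=\phi(j)$. By construction,
\begin{equation}\label{Eq_all}
\text{any $r$ of the rows $c_j$ take all values of $R$ at some coordinate $\phi$.}
\end{equation}
User 1 makes an announcement from the family of all sets $U=\{u,c_1,\dots,c_{k+r}\}$, where $u$ ranges over the rows of the product. Fix the announced set $U$.

If a column $v$ were adjacent to $r$ of the $c_j$, then by \eqref{Eq_all} some $v(\phi)$ would be a full column of $G$. So each list has at most $(r-1)+1\le d$ rows.

Say that $u$ \emph{covers} $c_j$ if $G[c_j(\phi)]\subseteq G[u(\phi)]$ for every $\phi$. If $u$ covered $r$ of the $c_j$, then by \eqref{Eq_all} some $u(\phi)$ would be a full row of $G$. So at least $k$ of the $c_j$ are not covered. For each of these, we construct a column $v$ whose list is $\{c_j\}$.
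\begin{enumerate}
\item Choose a coordinate $\phi_0$ and $v(\phi_0)\in G[c_j(\phi_0)]\setminus G[u(\phi_0)]$. This excludes $u$.
\item Choose $a'\in R$ that differs from $\phi_0(i)$ for at least one $i\ne j$. Since $a'$ is not full, there is $a\in R$ with $G[a]\not\subseteq G[a']$. Define $\phi_1(j)=a$ and $\phi_1(i)=a'$ for all $i\ne j$, so that $\phi_1\ne\phi_0$. Choose $v(\phi_1)\in G[a]\setminus G[a']$. This excludes every $c_i$ with $i\ne j$.
\item At each remaining coordinate, choose any $v(\phi)\in G[c_j(\phi)]$.
\end{enumerate}
Thus at least $k$ rows are identifiable.
\end{IEEEproof}

\subsection{Shortening the Lists}
\begin{Lemma}\label{Lem_short}
For $d\ge2$, $\mathsf P(d)$ implies $\mathsf P(d-1)$.
\end{Lemma}
\begin{IEEEproof}
Let $T=S(A,B)$. By (C2), each $z\in T$ has inputs $x_z\in A$ and $y_z\in B$ with
\begin{equation}\label{Eq_xz}
z\in S(x_z,B),\qquad z\notin S(x_z,y_z).
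\end{equation}
Fix $k$. Force a state with lists of at most $d$ rows and with at least $3k|T|$ identifiable rows. Choose disjoint \emph{pools} $P_{z,j}$ of $k$ identifiable rows each, for $z\in T$ and $j\in\mathbb Z_3$. Give the rows of $P_{z,j}$ the level $j$, and all other rows the level 0. A \emph{$z$-set} is a set $\{u\}\cup P_{z,j+1}$, where $u$ is a row of level $j$. For each $z$, the $z$-sets cover all rows.

For $z\ne z'$, a $z$-set $\{u\}\cup P_{z,j+1}$ and a $z'$-set $\{u'\}\cup P_{z',j'+1}$ share at most one row. Indeed, the pools are disjoint, so two shared rows would require $u\in P_{z',j'+1}$ and $u'\in P_{z,j+1}$. Then $j=j'+1$ and $j'=j+1$, which is impossible in $\mathbb Z_3$. The following channel use is therefore well defined.
\begin{itemize}
\item User 1 sends $x_z$ if its row is in a pool $P_{z,j}$. Otherwise it sends a fixed letter of $A$.
\item User 2 sends $y_z$ if its list has at least two rows and lies in a $z$-set. Otherwise it sends a uniform letter of $B$.
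\end{itemize}
Both users keep their old labels, so lists can only shrink. Now let $z\in T$ be the actual output. User 1 makes an announcement from the family of $z$-sets. Let the announced set be $U=\{u\}\cup P$, where $P$ is its pool.

Each $p\in P$ had a column $v$ with list $\{p\}$. With the labels $(p,v)$, the inputs are $x_z$ and a uniform letter of $B$. By \eqref{Eq_xz}, this pair remains possible. So the $k$ rows of $P$ remain identifiable.

Suppose that a list still has $d$ rows. Then it equals the old list of its column and lies in $U$, so user 2 sends $y_z$ with that column. Since $d\ge2$, the list contains a row of $P$, with which user 1 sends $x_z$. This pair cannot have produced $z$, by \eqref{Eq_xz}. Hence every list has at most $d-1$ rows.
\end{IEEEproof}

\subsection{Encoding and Decoding}
By Lemmas~\ref{Lem_bound} and~\ref{Lem_short}, $\mathsf P(1)$ holds. Take $k=2$. Then user 2 always knows the label of user 1, and this label has at least two possible values given any possible output sequence. There are finitely many output sequences, so all conditional probabilities of the label are at most some $\beta<1$. Repeat the procedure $t$ times, where $\beta^t\le1/2$. The users then share a variable $L$ with $P(l|\mathbf z)\le1/2$ for every $l$ and every possible value $\mathbf z$ of the outputs $\bZ$ so far. The message has not been used yet.

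Form the intervals of Lemma~\ref{Lem_int} for the law $P(\cdot|\bZ)$. Let $\ell(\theta)$ be the index of the interval that contains $\theta\bmod1$. User 1 draws $\Theta$ uniformly from $J_L$. To send $M_1\in\{0,1\}$, it puts $\Theta'=\Theta+M_1/2\bmod1$ and uses (C1) to publish
\[(l_0,l_1)=\big(\ell(\Theta'),\ \ell(\Theta'+1/2)\big).\]
The intervals are half-open and have length at most $1/2$, so $l_0\ne l_1$. Also $l_{M_1}=\ell(\Theta)=L$. User 2 therefore decodes $M_1$ without error.

\subsection{Information Leakage}
$\Theta$ is uniform and independent of $(M_1,\bZ)$, and hence so is $\Theta'$. Thus $M_1$ is independent of $(\bZ,\Theta')$. The remaining outputs are generated from $(\bZ,\Theta')$ and fresh channel noise, so the leakage is zero. This proves (iv).\hfill$\blacksquare$

\section{Proof of Theorem \ref{Thm_main}: Converse}\label{App_conv}
Take a code as in (ii). For a possible $z^t$, let $G(z^t)$ be the set of pairs $u=(m_1,x^t)$, $v=(m_2,y^t)$ that are possible given $z^t$. At $t=0$ this is a rectangle. Let $A(u)$ and $B(v)$ be the supports of the next encoder kernels. By \eqref{Eq_law}, $G(z^t,z)$ is given by \eqref{Eq_update}, and $(z^t,z)$ is possible exactly when that set is nonempty. Write $\bar A$ for the union of the $A(u)$ over the rows of $G(z^t)$, and $\bar B$ for the union of the $B(v)$ over its columns.

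Since $P_e=0$, all rows adjacent to one column of $G(z^n)$ carry the same $m_1$. If $G(z^n)$ has a full column, then all its rows carry the same $m_1$. The same is true if it has a full row, because every row then shares a column with that row. By (ii),
\begin{equation}\label{Eq_nofull}
\text{no final set $G(z^n)$ has a full row or a full column.}
\end{equation}
As in \cite{Shannon56}, we now choose the outputs one at a time so as to preserve a property that holds at $t=0$.

\emph{Suppose that (C1) fails.} We preserve two rows $u,u'$ with different messages and a common adjacent column $v$. Choose $x\in A(u)$, $x'\in A(u')$, $y\in B(v)$ and $z\in S(x,y)\cap S(x',y)$. Then $(u,x)$ and $(u',x')$ are both adjacent to $(v,y)$. At $t=n$ this contradicts $P_e=0$.

\emph{Suppose that (C2) fails.} We preserve a rectangle. Choose $z$ such that $G_z(\bar A,\bar B)$ is a nonempty rectangle $A'\times B'$. Then
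\[G(z^t,z)=\{(u,x):x\in A(u)\cap A'\}\times\{(v,y):y\in B(v)\cap B'\},\]
which is a nonempty rectangle. At $t=n$ this contradicts \eqref{Eq_nofull}.

\emph{Suppose that (C3) fails.} We preserve a full row $u$. Choose any $x_0\in A(u)$. Since (C3) fails for $x_0$ and $\bar B$, there is $z\in S(x_0,\bar B)$ such that
\[y\in\bar B\ \text{ and }\ z\in S(\cX,y)\quad\Longrightarrow\quad z\in S(x_0,y).\]
The set $G(z^t,z)$ is nonempty, because $u$ is full and $z\in S(x_0,\bar B)$. Each of its columns $(v,y)$ has $y\in\bar B$ and $z\in S(\cX,y)$. So $z\in S(x_0,y)$, and $(v,y)$ is adjacent to $(u,x_0)$. Thus $(u,x_0)$ is a full row. At $t=n$ this contradicts \eqref{Eq_nofull}.

\emph{Suppose that (C4) fails.} The same argument, with the users exchanged, preserves a full column and contradicts \eqref{Eq_nofull}.\hfill$\blacksquare$

\section{Proof of Corollary \ref{Cor_NP}}\label{App_NP}
The letters and sets in (C1)--(C4) form a certificate that can be checked in polynomial time. For hardness we reduce from graph 3-colorability, which is NP-complete \cite{GJ}. Let the graph have vertex set $\mathbb Z_k$, with $k\ge3$.

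The inputs of user 1 are the pairs $(i,c)$ of a vertex and a color. The inputs of user 2 are the same pairs and one more letter $\star$. Say that $(i,c)$ and $(j,c')$ \emph{conflict} if $i=j$ and $c\ne c'$, or if $ij$ is an edge and $c=c'$. Each conflicting input pair produces an output of its own. For all other input pairs, put
\[
f((i,c),\star)=s_i,\qquad f((i,c),(j,c'))=\begin{cases}s_j,&i=j+1,\\0,&\text{otherwise},\end{cases}
\]
where $0$ and the $s_i$ are distinct symbols.

Suppose that $\chi$ is a proper coloring. Take $A=\{(i,\chi(i)):i\in\mathbb Z_k\}$ and $B=A\cup\{\star\}$. There are no conflicts. The class of $s_i$ consists of two pairs in different rows and columns. The class of 0 is $A\times A$ with a perfect matching removed. No class has a full row or column, so (C2)--(C4) hold by Remark~\ref{Rem_check}. The column $\star$ gives (C1).

Conversely, suppose that $A\times B$ satisfies (C2). It has no conflict, since a single pair is a rectangle. Its outputs are not all 0, so some $s_i$ occurs. The class of $s_i$ is the union of two product sets. One pairs the rows having vertex $i$ with $\star$, and the other pairs the rows having vertex $i+1$ with the columns having vertex $i$. The class is not a rectangle, so both sets are nonempty. In particular, $\star\in B$ and $A$ has a row with vertex $i+1$, so $s_{i+1}$ occurs. By induction, every vertex appears in both $A$ and $B$. Since there are no conflicts, each vertex appears with a single color, and these colors form a proper coloring.\hfill$\blacksquare$

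\section{Proof of Theorem \ref{Thm_inv}}\label{App_inv}
On an invertible channel, the pairs of a class lie in distinct rows and distinct columns. A class with one pair is a rectangle, and a larger class has no full row or column. Hence (C2) holds if and only if some $\mu(A,B)\ge2$. In that case (C3) and (C4) hold by Remark~\ref{Rem_check}, and (C1) holds because $|A|\ge2$. The last sentence of the theorem thus follows from Theorem~\ref{Thm_main} and the inner bound.

\subsection{Inner Bound}
Let $\mu=\mu(A,B)$. If $\mu=1$, user 1 sends a constant and user 2 sends its message uncoded. So let $\mu\ge2$. Use the inner code in which $L=X^n$ is uniform on $A^n$ and $M_2=Y^n$ is uniform on $B^n$. It has no errors. Given $z^n$, the variable $L$ is uniform on $\prod_i|G_{z_i}(A,B)|\ge\mu^n$ values.

Run the scheme of Appendix~\ref{App_free} with $N=\mu^n\le|A|^n$. Its leakage is zero, since that part of the proof holds for any inner code and any $N$. By Lemma~\ref{Lem_int}(c), for $2\le j\le b$ both
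\[E(j)-g_{p_0}(L(j))\qquad\text{and}\qquad K(j-1)-g_{p_{j-1}}(L(j-1))\]
lie in $\{0,1\}$. After block $b$, user 1 sends these $2(b-1)$ bits by independent runs of the code of Theorem~\ref{Thm_main}(iv). The output law of that code does not depend on the bit, so the new outputs are independent of everything before them. User 2 corrects \eqref{Eq_dec} with these bits and decodes without error. The total length is $bn+2(b-1)n_0$. Letting $n\to\infty$ and then $b\to\infty$ gives the pair $(\log\mu,\log|B|)$.

\subsection{Outer Bound}
Let $\rho$ be the supremum in \eqref{Eq_outer}, and take a code with zero error and zero leakage. Let $Q(z^t)$ be the number of input histories $(x^t,y^t)$ that are possible given $z^t$. By \eqref{Eq_law}, $(M_1,X_{t+1})$ and $(M_2,Y_{t+1})$ are independent given such a history. The support of the next input pair is therefore a product $A\times B$. Let $w(A,B)$ be the fraction of the $Q(z^t)$ histories that have this support. Then
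\[Q(z^t,z)=Q(z^t)\,\nu_w(z).\]
At each step, choose an output with the least positive value of $\nu_w$. This gives a possible $z^n$ with $Q(z^n)\le\rho^n$.

Given $(x^n,y^n)$, the messages are independent, and $M_1$ is a function of $M_2$ because $P_e=0$. Hence $(x^n,y^n)$ determines $M_1$. Zero leakage leaves all $N_1$ messages possible given $z^n$, so $N_1\le Q(z^n)\le\rho^n$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Shannon49} C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, pp.~656--715, 1949.
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, pp.~1355--1387, 1975.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~339--348, 1978.
\bibitem{MW} U.~Maurer and S.~Wolf, ``Information-theoretic key agreement: From weak to strong secrecy for free,'' in \emph{Proc. EUROCRYPT}, 2000.
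\bibitem{AC} R.~Ahlswede and N.~Cai, ``Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder,'' in \emph{General Theory of Information Transfer and Combinatorics}, LNCS 4123. Springer, 2006.
\bibitem{Shannon56} C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.
\bibitem{FW} M.~J. Fischer and R.~N. Wright, ``Bounds on secret key exchange using a random deal of cards,'' \emph{J. Cryptology}, vol.~9, no.~2, pp.~71--99, 1996.
\bibitem{Wiese} M.~Wiese, K.~H. Johansson, T.~J. Oechtering, P.~Papadimitratos, H.~Sandberg, and M.~Skoglund, ``Uncertain wiretap channels and secure estimation,'' arXiv:1605.00274, 2016.
\bibitem{VKT} S.~Vatedka, N.~Kashyap, and A.~Thangaraj, ``Secure compute-and-forward in a bidirectional relay,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015, arXiv:1206.3392.
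\bibitem{TY} E.~Tekin and A.~Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, 2008.
\bibitem{Shannon61} C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp.~611--644.
\bibitem{HY} X.~He and A.~Yener, ``The role of feedback in two-way secure communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.
\bibitem{EKYE} A.~El~Gamal, O.~O. Koyluoglu, M.~Youssef, and H.~El~Gamal, ``The two-way wiretap channel: Achievable regions and experimental results,'' arXiv:1006.0778, 2010.
\bibitem{PB} A.~J. Pierrot and M.~R. Bloch, ``Strongly secure communications over the two-way wiretap channel,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~6, no.~3, 2011.
\bibitem{QCVT} C.~Qi, Y.~Chen, A.~J.~H. Vinck, and X.~Tang, ``Effects of feedback on the one-sided secrecy of two-way wiretap through multiple transmissions,'' arXiv:1707.05932, 2017.
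\bibitem{CH} Y.~Chen and M.~Hayashi, ``Two-way wiretap channel under mixed secrecy constraint,'' arXiv:2607.20172, 2026.
\bibitem{HC} M.~Hayashi and Y.~Chen, ``Adaptive coding for two-way wiretap channels with one-sided strong secrecy,'' arXiv:2609.13832, 2026.
\bibitem{HH} T.~S. Han and M.~Hoshi, ``Interval algorithm for random number generation,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, pp.~599--611, 1997.
\bibitem{Promislow} S.~D. Promislow, ``A simple example of a torsion-free, non unique product group,'' \emph{Bull. London Math. Soc.}, vol.~20, pp.~302--304, 1988.
\bibitem{FS} D.~R. Farkas and R.~L. Snider, ``$K_0$ and Noetherian group rings,'' \emph{J. Algebra}, vol.~42, pp.~192--198, 1976.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}

\end{document}
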